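# A Sampled Viscosity Hybrid Steepest Descent Method for Equilibrium Problems, Variational Inequalities, Strict Pseudocontractions, and a Nonexpansive Semigroup, with Exact Step-Size Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscosity hybrid steepest descent method in a real Hilbert space for a one-parameter nonexpansive semigroup together with countably many monotone equilibrium problems, monotone Lipschitzian variational inequalities, and strict pseudocontractions, assuming that a common solution exists. We show that the integral mean of the semigroup can be replaced by one evaluation at a random time, with one randomly drawn constraint per step and no relaxation. For independent times with a common nonlattice law and steps $\varepsilon_n\in[0,1)$, the method converges strongly in mean square on all such problems if and only if $\varepsilon_n\to0$ and $\sum\varepsilon_n=\infty$. We also determine the additional condition that is necessary and sufficient for almost sure convergence. For nonincreasing steps it is $\varepsilon_n\log n\to0$. Our main theorem also covers the deterministic scheme of Che and Pan. There it replaces strong monotonicity by inverse-strong monotonicity, removes the invariance hypothesis and all conditions on successive differences, and gives the exact condition on the averaging times.

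## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed, and convex. A bifunction $F:C\times C\to\mathbb R$ and a mapping $B:C\to H$ define an equilibrium problem and a variational inequality, with solution sets
$$\begin{aligned}\mathrm{EP}(F)&=\{x\in C:F(x,y)\ge0\ \ \forall y\in C\},\\ \mathrm{VI}(C,B)&=\{x\in C:\langle Bx,y-x\rangle\ge0\ \ \forall y\in C\}.\end{aligned}\tag{1}$$
We write $F(T)$ for the fixed point set of a mapping $T$.

*Definition 1.* A *nonexpansive semigroup* on $C$ is a family $\Gamma=\{T(s):s\ge0\}$ of $1$-Lipschitzian self-mappings of $C$ such that $T(0)=I$, $T(s+t)=T(s)T(t)$, and every orbit $s\mapsto T(s)x$ is continuous. We put $F(\Gamma)=\bigcap_sF(T(s))$.

The following terms will be used. The inequalities are required for all $x,y$ in the domain.

(a) $B$ is *monotone* if $\langle Bx-By,x-y\rangle\ge0$. It is *$\bar\gamma$-strongly monotone* if this inner product is at least $\bar\gamma\|x-y\|^2$, and *$\alpha$-inverse-strongly monotone* if it is at least $\alpha\|Bx-By\|^2$. Here $\bar\gamma,\alpha>0$.

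(b) $T:C\to C$ is a *$k$-strict pseudocontraction*, $0\le k<1$, if $\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2$.

(c) A probability measure on $[0,\infty)$ is *lattice* if it is concentrated on some set $b+h\mathbb Z$ with $h>0$, and *nonlattice* otherwise. The uniform laws on $[0,1]$ and on $\{0,1,\sqrt2\}$ are nonlattice.

For a nonexpansive mapping $T$, Halpern [1] considered
$$x_{n+1}=\varepsilon_nu+(1-\varepsilon_n)Tx_n\tag{2}$$
and observed that convergence to a fixed point for all $T$ requires
$$\lim_{n\to\infty}\varepsilon_n=0,\qquad\sum_{n=1}^\infty\varepsilon_n=\infty.\tag{3}$$
Wittmann [2] proved convergence when also $\sum|\varepsilon_{n+1}-\varepsilon_n|<\infty$. The viscosity method of Moudafi [3], the hybrid steepest descent method of Yamada [4], and their combination by Marino and Xu [5] grew out of (2). Condition (3) alone suffices if $T$ is relaxed, that is, averaged with the identity (Suzuki [6]). Related results hold for strongly quasi-nonexpansive sequences of mappings (Saejung and Wongchan [7]).

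For semigroups, Shimizu and Takahashi [8] replaced $T$ in (2) by the mean $t_n^{-1}\int_0^{t_n}T(s)\,ds$ with $t_n\to\infty$. Suzuki avoided the integral by an implicit scheme [9], and later [10] by
$$x_{n+1}=\varepsilon_nu+\tfrac12(1-\varepsilon_n)\big(T(a)x_n+T(b)x_n\big),\qquad a/b\notin\mathbb Q,\tag{4}$$
which he analysed under Wittmann's conditions.

In 2013, Che and Pan [11] combined the mean with the resolvents $J^{F_k}$ of finitely many bifunctions, the $S$-mappings $S_n$ of a sequence of strict pseudocontractions $T_i$, and a convex combination $D=\sum_{i=1}^N\delta_iA_i$:
$$\begin{aligned}u_n&=J^{F_M}_{r_{M,n}}\cdots J^{F_1}_{r_{1,n}}x_n,\\ z_n&=P_C(I-\alpha_nD)\Big(\frac1{t_n}\int_0^{t_n}T(s)S_nu_n\,ds\Big),\\ y_n&=\varepsilon_nrf(x_n)+\beta_nx_n+((1-\beta_n)I-\varepsilon_nA)z_n,\\ x_{n+1}&=\gamma_nx_n+(1-\gamma_n)y_n.\end{aligned}\tag{5}$$
Their Theorem 16 asserts strong convergence to a common solution. It assumes that $t_n\to\infty$, that $T_i(F(\Gamma))\subset F(\Gamma)$, that $\beta_n$ and $\gamma_n$ stay away from $0$ and $1$, and that $\beta_n,r_{k,n},\alpha_n,t_n$ vary slowly. Its relaxed cocoercivity condition makes each $A_i$ strongly monotone, so there is at most one common solution.

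More recently, Uba [12] treated countably many equilibrium problems and variational inequalities by projecting onto shrinking sets. Madariaga [13] obtained strong convergence, almost surely and in mean square, for best approximation with randomly activated operators, by a method of Haugazeau type. Stochastic versions of (2) are studied in [14–17], mainly with noisy or mini-batch evaluations. We know of no result giving exact step conditions for an unrelaxed method of this type with a sampled semigroup.

In this paper we prove one theorem (Theorem 12) that covers both (5) and the scheme
$$z_n=T(\sigma_n)G_{i_n}P_Cx_n,\qquad x_{n+1}=z_n+\varepsilon_n\big(rf(x_n)-Az_n\big).\tag{6}$$
Here $\sigma_n$ is a random time and $G_{i_n}$ is one step for one randomly drawn constraint. For steps $\varepsilon_n\in[0,1]$ satisfying (3), define
$$I_k=\Big\{n:k-1\le\sum_{j<n}\varepsilon_j<k\Big\},\qquad N_k(\delta)=\min\Big\{|J|:J\subset I_k,\ \sum_{n\in J}\varepsilon_n\ge\delta\Big\},\tag{7}$$
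with $\min\emptyset=\infty$, and consider the condition
$$\sum_{k=1}^\infty e^{-N_k(\delta)}<\infty\qquad\text{for every }\delta>0.\tag{8}$$
Assuming that a common solution exists, we obtain the following.

* With independent samples and a fixed nonlattice law of the times, (6) converges in mean square under (3), and almost surely under (3) and (8) (Theorem 15).
* For every nonlattice law and steps in $[0,1)$, these conditions are necessary for convergence on all problems. For every lattice law, (3) is insufficient (Theorem 13).
* Scheme (5) converges for inverse-strongly monotone $A_i$, without invariance or slow variation, and $\beta_n=\gamma_n=0$ is allowed. The condition on $t_n$ that guarantees this for all steps satisfying (3) is exactly that $\liminf_n\max(t_n,\dots,t_{n+m-1})>0$ for some $m$ (Theorem 14).

The difficulty is that $T(\sigma_n)$ may move a point far without bringing it closer to any solution. Even the means need not form a strongly quasi-nonexpansive sequence (Remark 16). We therefore do not try to show first that $\|x_{n+1}-x_n\|\to0$. We control instead the conditional expectation of the iterate a fixed number of steps ahead.

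## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $P_C$ for the metric projection. From now on, $f:H\to H$ is $\eta$-Lipschitzian, $A:H\to H$ is $\omega$-Lipschitzian and $\bar\gamma$-strongly monotone, $r\ge0$, and $r\eta<\bar\gamma$. The mapping $A$ need not be linear. Since $A-rf$ is Lipschitzian and strongly monotone, every nonempty closed convex set $\Theta$ contains exactly one point $z$ with
$$\langle(rf-A)z,p-z\rangle\le0\qquad\forall p\in\Theta.\tag{9}$$

All bifunctions are assumed to satisfy the usual conditions:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tw+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2** (see [18]). *For $s>0$ and $x\in H$ there is a unique $u=J_s^Fx\in C$ with $F(u,y)+s^{-1}\langle y-u,u-x\rangle\ge0$ for all $y\in C$. The mapping $J_s^F$ is firmly nonexpansive, and $F(J_s^F)=\mathrm{EP}(F)$ is closed and convex.*

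Let $0<s\le t$. Testing the inequalities that define $u=J^F_tx$ and $w=J_s^Fx$ at each other and using (A2) gives $\|u-w\|^2\le(1-s/t)\langle u-w,u-x\rangle$. Hence
$$\|J_s^Fx-x\|\le2\|J_t^Fx-x\|.\tag{10}$$

**Lemma 3** (demiclosedness; see [19]). *If $T:C\to H$ is nonexpansive, $y_l\in C$, $y_l\rightharpoonup y$, and $Ty_l-y_l\to0$, then $Ty=y$.*

**Lemma 4** (see [20]). *If $T$ is a $k$-strict pseudocontraction, then $kI+(1-k)T$ is nonexpansive. Thus $T$ is Lipschitzian, and $\frac12((1+k)I+(1-k)T)$ is firmly nonexpansive with fixed point set $F(T)$.*

**Lemma 5** (see [19, 21, 22]). *Let $B:C\to H$ be monotone and $\omega_B$-Lipschitzian, $\omega_B>0$. Then $\mathrm{VI}(C,B)=\{y\in C:\langle Bx,x-y\rangle\ge0\ \forall x\in C\}$. For $y\in C$, put $y'=P_C(y-By/(2\omega_B))$ and $E_By=P_C(y-By'/(2\omega_B))$. Then, for $p\in\mathrm{VI}(C,B)$,*
$$\|E_By-p\|^2\le\|y-p\|^2-\tfrac12\|y-y'\|^2-\tfrac12\|y'-E_By\|^2.\tag{11}$$

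**Lemma 6** (see [23]). *If $\zeta_1,\dots,\zeta_n$ are real martingale differences with $|\zeta_j|\le c_j$, then, for $s>0$,*
$$\mathbb P\Big(\max_{l\le n}\Big|\sum_{j\le l}\zeta_j\Big|\ge s\Big)\le2\exp\Big(-\frac{s^2}{2\sum_jc_j^2}\Big).$$

Given mappings $T_j:C\to C$ and positive numbers with $\alpha_1^j+\alpha_2^j+\alpha_3^j=1$, the $S$-mapping of Kangtunyakarn [24] is $S_n=U_{n,1}$, where
$$U_{n,n+1}=I,\qquad U_{n,j}=\alpha_1^jT_jU_{n,j+1}+\alpha_2^jU_{n,j+1}+\alpha_3^jI\quad(1\le j\le n).\tag{12}$$

*Remark 7.* Let $\varepsilon_n\in[0,1]$ satisfy (3). The sets in (7) are consecutive nonempty intervals $I_k=\{n_k,\dots,n_{k+1}-1\}$. We have $n_k\ge k$, $\sum_{I_k}\varepsilon_n\to1$, and $N_k(\delta)\ge\delta/\max_{I_k}\varepsilon_n\to\infty$. In particular, $\varepsilon_n\log n\to0$ implies (8). So does $\sum\varepsilon_n^2<\infty$, because $1/N_k(\delta)\le\delta^{-2}\sum_{I_k}\varepsilon_n^2$.

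For nonincreasing steps, (8) is equivalent to $\varepsilon_n\log n\to0$. Indeed, $N_k(\delta)\le1+\delta/\varepsilon_{n_{k+1}}$ for $\delta<1$ and large $k$. So (8) makes the nonincreasing sequence $e^{-\delta/\varepsilon_{n_k}}$ summable, and therefore $o(1/k)$. As $\delta$ is arbitrary, $\varepsilon_{n_k}\log k\to0$. For $n\in I_k$ we have $n\varepsilon_n\le k+1$, whence
$$\varepsilon_n\log n\le\varepsilon_{n_k}\log(k+1)+\varepsilon_n\log(1/\varepsilon_n)\to0.$$

Below, all constants are nonrandom, and "for large $n$" means beyond a nonrandom index.

## 3. Main Results

We begin with three lemmas. The first is an ergodic lemma for convolution powers. Its proof combines Hoeffding's projection [25] with the variance argument familiar from nonlinear ergodic theory [26].

**Lemma 8.** *Let $z\in F(\Gamma)$, $\rho>0$, and $\mathbb B=\{x\in C:\|x-z\|\le\rho\}$. For a probability measure $\mu$ on $[0,\infty)$, put $V_kx=\int T(s)x\,d\mu^{*k}(s)$. Then, for $x\in\mathbb B$ and $k\ge1$,*
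$$\iint\|T(|a-b|)V_kx-V_kx\|^2\,d\mu(a)\,d\mu(b)\le\frac{6\rho^2}{\sqrt k}.\tag{13}$$
*Suppose also that $\mu$ is nonlattice, $\delta>0$, and $\langle v_0,p-z\rangle\le\delta$ for all $p\in F(\Gamma)$. Then there is $k_0$ such that $\langle v_0,V_kx-z\rangle\le2\delta$ for all $k\ge k_0$ and $x\in\mathbb B$.*

*Proof.* Translate so that $z=0$. The set $\mathbb B$ is closed, convex, and invariant under $\Gamma$. Let $s_1,\dots,s_k$ be independent with law $\mu$, and put
$$X=T(s_1+\dots+s_k)x,\qquad X(a)=T(a+s_2+\dots+s_k)x.$$
Let $y=\mathbb EX=V_kx$, $y(a)=\mathbb EX(a)$, $q=\mathbb E\|X\|^2$, and $q(a)=\mathbb E\|X(a)\|^2$.

By symmetry, $y(s_j)-y$ is the orthogonal projection of $X$ onto the space of centred square integrable functions of $s_j$. These $k$ spaces are mutually orthogonal. Bessel's inequality, applied to $X$ and likewise to $\|X\|^2$, gives
$$k\int\|y(a)-y\|^2d\mu(a)\le\rho^2,\qquad k\int|q(a)-q|^2d\mu(a)\le\rho^4.$$
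Thus $g(a)=|q(a)-q|+2\rho\|y(a)-y\|$ satisfies $\int g\,d\mu\le3\rho^2/\sqrt k$. Moreover,
$$\big|\mathbb E\|X(a)-w\|^2-\mathbb E\|X-w\|^2\big|\le g(a)\qquad(w\in\mathbb B).$$
If $h=b-a\ge0$, then $X(b)=T(h)X(a)$, so
$$\begin{aligned}\mathbb E\|X-y\|^2+\|T(h)y-y\|^2&=\mathbb E\|X-T(h)y\|^2\\&\le\mathbb E\|X(b)-T(h)y\|^2+g(b)\\&\le\mathbb E\|X(a)-y\|^2+g(b)\\&\le\mathbb E\|X-y\|^2+g(a)+g(b).\end{aligned}$$
Integration proves (13).

If the second assertion fails, there are $k_l\to\infty$ and $x_l\in\mathbb B$ such that $y_l=V_{k_l}x_l\rightharpoonup w$ and $\langle v_0,w\rangle\ge2\delta$. By (13), along a subsequence, $T(|a-b|)y_l-y_l\to0$ for $\mu\otimes\mu$-almost all $(a,b)$. The set $G=\{h\in\mathbb R:T(|h|)w=w\}$ is a closed subgroup of $\mathbb R$, and by Lemma 3 it contains $a-b$ for almost all $(a,b)$. Hence $\mu(b+G)=1$ for some $b$. Since $\mu$ is nonlattice, $G=\mathbb R$. So $w\in F(\Gamma)$, which contradicts $\langle v_0,w\rangle\ge2\delta$. □

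The next lemma, a standard consequence of the bipolar theorem, lets us treat the constraints separately without a constraint qualification.

**Lemma 9.** *Let $C_0,C_1,C_2$ be closed convex sets containing $z$, and suppose that $\langle v,p-z\rangle\le0$ on their intersection. For each $\delta>0$ there are $v_0,v_1,v_2\in H$ such that*
$$\|v-v_0-v_1-v_2\|\le\delta,\qquad\langle v_i,p-z\rangle\le\delta\quad(p\in C_i,\ i=0,1,2).\tag{14}$$

*Proof.* Take $z=0$ and write $E^\circ=\{w:\langle w,p\rangle\le1\ \forall p\in E\}$. By the bipolar theorem, $(\bigcap C_i)^\circ$ is the closed convex hull of $\bigcup C_i^\circ$. It contains $v/\delta$. Choose a convex combination $\sum\theta_iw_i$, with $w_i\in C_i^\circ$, within distance $1$ of $v/\delta$, and put $v_i=\delta\theta_iw_i$. □

The third lemma replaces the usual lemma on real recursive inequalities. Blocks of unit step length, and $\varepsilon_n\log n\to0$ as a sufficient condition, are familiar in stochastic approximation [27]. Separating the largest weights from the rest is the device behind Montgomery-Smith's estimates for Rademacher sums [28].

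**Lemma 10.** *Let $\varepsilon_n\in[0,1]$ satisfy (3), let $\kappa,c>0$, and let $(\mathcal F_n)$ be a filtration. Let $\varphi_n\ge0$, $d_n\ge0$, and $b_n$ be uniformly bounded random variables, with $b_n$ and $d_n$ measurable for $\mathcal F_{n+1}$. Suppose that, for large $n$,*
$$\varphi_{n+1}\le(1-\kappa\varepsilon_n)\varphi_n-\tfrac12d_n+\varepsilon_nb_n+c\varepsilon_n^2.\tag{15}$$
*Suppose also that for each $\delta>0$ there are $L\in\mathbb N$ and $K>0$ such that, for large $n$,*
$$\mathbb E\Big[b_n-K\sum_{j=n+1-L}^{n+1}d_j\ \Big|\ \mathcal F_{n+1-L}\Big]\le\delta.\tag{16}$$
*Then for each $\vartheta>0$ there are $\delta',c'>0$ and $q\in\mathbb N$ such that, for large $k$,*
$$\mathbb P\Big(\max_{n\in I_k}\varphi_n>\vartheta\Big)\le c'\sum_{j=k-q}^ke^{-N_j(\delta')}.\tag{17}$$

*Proof.* Let $\Phi$ bound all the $\varphi_n$. Choose $q$ and $\delta$ so that
$$e^{-\kappa q/2}\Phi+\frac{4\delta}{1-e^{-\kappa/2}}+4\delta\le\vartheta,\tag{18}$$
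and take $L,K$ from (16). Let $\xi_n$ be the variable inside the expectation in (16), and put $\zeta_n=\xi_n-\mathbb E[\xi_n\mid\mathcal F_{n+1-L}]$. Then $|\zeta_n|\le\beta$ for some constant $\beta>0$. Since $\zeta_n$ is $\mathcal F_{n+2}$-measurable, the $\zeta_n$ are martingale differences along each residue class modulo $L+1$. Let $Z_k$ be the maximum of $|\sum_{n\in J}\varepsilon_n\zeta_n|$ over the intervals $J\subset I_k$.

Choose $\delta'\in(0,1/2)$ with $\beta\delta'+2(L+1)\beta\sqrt{8\delta'}\le\delta$. Take $k$ so large that $\frac12\le\sum_{I_k}\varepsilon_n\le2$ and $\max_{I_k}\varepsilon_n\le\delta'$, and put $N=N_k(\delta')$.

The $N-1$ largest steps in $I_k$ have sum below $\delta'$, so they contribute at most $\beta\delta'$ to $Z_k$. The $N$ largest have sum below $2\delta'$. After the $N-1$ largest are removed, each remaining step is therefore at most $2\delta'/N$, and their squares have sum at most $4\delta'/N$. Applying Lemma 6 with $s=\beta\sqrt{8\delta'}$ to the remaining terms in each residue class, we obtain
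$$\mathbb P(Z_k>\delta)\le2(L+1)e^{-N_k(\delta')}.\tag{19}$$

Summing (15) over $I_k$ shows that $\sum_{I_k}d_n$ is bounded by a constant. Since the $d_n$ are also bounded, for large $k$ we have
$$\sum_{n\in I_k}\varepsilon_n\Big(c\varepsilon_n+K\sum_{j=n+1-L}^{n+1}d_j\Big)\le\text{const}\cdot\max_{I_k}\varepsilon_n\le\delta.$$
Now insert $b_n\le\delta+\zeta_n+K\sum_{j=n+1-L}^{n+1}d_j$ into (15) and iterate. The factors $\prod_{l=j+1}^{n-1}(1-\kappa\varepsilon_l)$ lie in $[0,1]$ and are nondecreasing in $j$. Summation by parts thus bounds the total contribution of the $\zeta_j$ by $Z_k$. Hence
$$\varphi_n\le\varphi_{n_k}\prod_{j=n_k}^{n-1}(1-\kappa\varepsilon_j)+3\delta+Z_k\qquad(n_k\le n\le n_{k+1}).$$
For $n=n_{k+1}$ the product is at most $e^{-\kappa/2}$. So if $Z_j\le\delta$ for $k-q\le j\le k$, then $\max_{I_k}\varphi_n$ is at most the left side of (18). Now (17) follows from (19). □

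We next describe the steps allowed for the constraints other than the semigroup. The definition is a random version of strong quasi-nonexpansiveness combined with weak regularity; compare [7, 29].

*Definition 11.* Let $X$ be $H$ or $C$, and let $C'\subset C$ be nonempty, closed, and convex. Let each $R_n$ be a random mapping taking at most countably many values, all of them continuous mappings from $X$ to $C$. Call $\ell_n(y,p)=\|y-p\|^2-\|R_ny-p\|^2$ the *loss* of $R_n$. The sequence $(R_n)$ is *admissible for $C'$* if:

(R1) there is $a>0$ such that $\ell_n(y,p)\ge a\|R_ny-y\|^2$ for all $n$, $y\in X$, and $p\in C'$;

(R2) whenever $p\in C'$, $n_l\to\infty$, $y_l\in X$, $y_l\rightharpoonup y$, and $\mathbb E\,\ell_{n_l}(y_l,p)\to0$, we have $y\in C'$.

The points $y_l$ in (R2) are nonrandom. Nonrandom mappings $R_n$ are allowed.

**Theorem 12.** *Let $\Gamma$ be a nonexpansive semigroup on $C$. Let $R_n:H\to C$ be admissible for $C_1$, let $Q_n:C\to C$ be admissible for $C_2$, and suppose that $\Theta=F(\Gamma)\cap C_1\cap C_2\ne\emptyset$. Let $\sigma_n\ge0$ be random times such that all the $R_n,Q_n,\sigma_n$ $(n\ge1)$ are mutually independent. Given $x_1\in H$ and numbers $t_n\ge0$, $\varepsilon_n$, $\lambda_n$, define*
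$$\begin{gathered}u_n=R_nx_n,\qquad w_n=\int_0^1T(\sigma_n+t_ns)u_n\,ds,\qquad z_n=Q_nw_n,\\ x_{n+1}=(1-\lambda_n)x_n+\lambda_nz_n+\varepsilon_n\big(rf(x_n)-Az_n\big).\end{gathered}\tag{20}$$
*Let $\nu_n$ be the law of $\sigma_n+t_nU$, where $U$ is uniform on $[0,1]$ and independent of $\sigma_n$. Assume that:*

(i) *$\varepsilon_n\in[0,1]$ satisfies (3);*

(ii) *$\lambda_n\in[\lambda,1]$ for some $\lambda>0$;*

(iii) *there are $m\in\mathbb N$, $\theta\in(0,1)$, and probability measures $\mu,\pi_n$ on $[0,\infty)$, with $\mu$ nonlattice, such that $\nu_n*\cdots*\nu_{n+m-1}\ge\theta\,\mu*\pi_n$ for large $n$.*

*Let $z\in\Theta$ solve (9). Then the estimate (17) holds for $\varphi_n=\|x_n-z\|^2$, and:*

(a) *$\mathbb E\|x_n-z\|^2\to0$; in particular, $x_n\to z$ strongly if the scheme is nonrandom;*

(b) *if (8) holds, then $x_n\to z$ strongly almost surely.*

*Proof.* Since $(s,x)\mapsto T(s)x$ is jointly continuous, the iterates are separably valued random variables. Let $\mathcal F_n$ be generated by $R_j,\sigma_j,Q_j$ for $j<n$. Put
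$$v=rf(z)-Az,\qquad g_n=rf(x_n)-Az_n.$$
The letter $c$ denotes constants that may change from line to line. The proof has five steps.

*Step 1. The iterates are uniformly bounded.*

By (R1) and nonexpansiveness,
$$\|z_n-z\|\le\|w_n-z\|\le\|u_n-z\|\le\|x_n-z\|.$$
Fix $\gamma\in(r\eta,\bar\gamma)$. For large $n$ we have $\varepsilon_n\omega^2\le2\lambda(\bar\gamma-\gamma)$ and $\varepsilon_n\gamma\le\lambda$. Expanding the square then gives
$$\|\lambda_n(z_n-z)-\varepsilon_n(Az_n-Az)\|\le(\lambda_n-\varepsilon_n\gamma)\|z_n-z\|.$$
Therefore
$$\|x_{n+1}-z\|\le\big(1-\varepsilon_n(\gamma-r\eta)\big)\|x_n-z\|+\varepsilon_n\|v\|.$$
The finitely many earlier iterates have a nonrandom bound, because $f$ and $A$ are Lipschitzian. By induction, $\|x_n-z\|\le\rho$ for a constant $\rho>0$, and so $\|g_n\|\le c$. Let $\mathbb B$ be the set in Lemma 8 with this radius.

*Step 2. Inequality (15) holds.*

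Put $\bar x_n=(1-\lambda_n)x_n+\lambda_nz_n$ and
$$d_n=\varphi_n-\|\bar x_n-z\|^2=\lambda_n\big(\varphi_n-\|z_n-z\|^2\big)+\lambda_n(1-\lambda_n)\|x_n-z_n\|^2.\tag{21}$$
Then $0\le d_n\le\rho^2$. The quantity $\varphi_n-\|z_n-z\|^2$ is the sum of three nonnegative terms: the loss of $R_n$ at $(x_n,z)$, the loss of $Q_n$ at $(w_n,z)$, and
$$\|u_n-z\|^2-\|w_n-z\|^2\ge\int_0^1\|T(\sigma_n+t_ns)u_n-w_n\|^2ds.$$
Each of them is at most $d_n/\lambda$. By (21), also $\|\bar x_n-z_n\|^2\le d_n/\lambda$. Using (R1) and $x_{n+1}=\bar x_n+\varepsilon_ng_n$, we get
$$\begin{aligned}\|u_n-x_n\|&+\int_0^1\|T(\sigma_n+t_ns)u_n-w_n\|\,ds\\&+\|w_n-z_n\|+\|z_n-x_{n+1}\|\le c\big(\sqrt{d_n}+\varepsilon_n\big).\end{aligned}\tag{22}$$

Write $g_n=v+r(f(x_n)-f(z))-(Az_n-Az)$. Since $\|x_{n+1}-z\|\le\|x_n-z\|+c\varepsilon_n$,
$$r\langle f(x_n)-f(z),x_{n+1}-z\rangle\le r\eta\varphi_n+c\varepsilon_n.$$
By (21), (22), and $d_n\le\rho\sqrt{d_n}$,
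$$\langle Az_n-Az,x_{n+1}-z\rangle\ge\bar\gamma\|z_n-z\|^2-\omega\rho\|x_{n+1}-z_n\|\ge\bar\gamma\varphi_n-c\big(\sqrt{d_n}+\varepsilon_n\big).$$
Substitute these two estimates into $\varphi_{n+1}\le\varphi_n-d_n+2\varepsilon_n\langle g_n,x_{n+1}-z\rangle$, and use $2c\varepsilon_n\sqrt{d_n}\le d_n/2+2c^2\varepsilon_n^2$. This yields (15) with
$$\kappa=2(\bar\gamma-r\eta),\qquad b_n=2\langle v,x_{n+1}-z\rangle.$$

It remains to verify (16). Fix $\delta>0$. By (9), Lemma 9 applies with $C_0=F(\Gamma)$ and gives $v_0,v_1,v_2$ satisfying (14).

*Step 3. There is $L$ such that, for large $n$,*
$$\mathbb E[\langle v_0,x_{n+L}-z\rangle\mid\mathcal F_n]\le3\delta+c\|v_0\|\sum_{j=n}^{n+L-1}\mathbb E\big[\sqrt{d_j}+\varepsilon_j\mid\mathcal F_n\big].\tag{23}$$

Enlarge the probability space by uniform variables $U_j$ on $[0,1]$, independent of each other and of the scheme. The times $\tau_j=\sigma_j+t_jU_j$ are independent, with laws $\nu_j$. Take $k_0$ from Lemma 8, choose $l$ so large that
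$$\rho\|v_0\|\sum_{k<k_0}\binom lk\theta^k(1-\theta)^{l-k}\le\delta,$$
and put $L=lm$ and $\tau=\tau_n+\dots+\tau_{n+L-1}$.

By (iii), for large $n$ the law of $\tau$ is a convolution of $l$ measures of the form $\theta\,\mu*\pi+(1-\theta)\pi'$, where $\pi,\pi'$ are probability measures on $[0,\infty)$. It therefore equals
$$\sum_{k=0}^l\binom lk\theta^k(1-\theta)^{l-k}\,\mu^{*k}*\pi_{n,k}$$
for suitable probability measures $\pi_{n,k}$ on $[0,\infty)$. We have $\int T(s)u\,d(\mu^{*k}*\pi)(s)=\int V_kT(s)u\,d\pi(s)$. So Lemma 8 gives $\mathbb E\langle v_0,T(\tau)u-z\rangle\le3\delta$ for every $u\in\mathbb B$. Since $\tau$ is independent of the $\sigma$-field generated by $\mathcal F_n$ and $R_n$,
$$\mathbb E[\langle v_0,T(\tau)u_n-z\rangle\mid\mathcal F_n]\le3\delta.$$

By nonexpansiveness and induction,
$$\|x_{n+L}-T(\tau)u_n\|\le\sum_{j=n}^{n+L-1}\big(\|x_{j+1}-T(\tau_j)u_j\|+\|u_j-x_j\|\big).$$
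The iterates do not depend on the $U_j$. Integrating over the $U_j$ first and applying (22) proves (23).

*Step 4. Condition (16) holds.*

There is $K'$ such that, for large $n$ and all $y\in H$ with $\|y-z\|\le\rho$,
$$\langle v_1,y-z\rangle\le2\delta+K'\,\mathbb E\big[\|y-z\|^2-\|R_ny-z\|^2\big].\tag{24}$$
Otherwise, for each $j$ there are an index at least $j$ and a point $y_j$ violating (24) with $K'=j$. The corresponding expected losses tend to $0$. By (R2), a weak cluster point $y$ of $(y_j)$ lies in $C_1$. But $\langle v_1,y-z\rangle\ge2\delta$, contrary to (14). The same argument gives (24) for $v_2$, $Q_n$, and $y\in\mathbb B$.

Now $R_{n+L}$ is independent of $\mathcal F_{n+L}$, and $Q_{n+L-1}$ is independent of the $\sigma$-field generated by $\mathcal F_n$ and $w_{n+L-1}$. The bounds on the losses in Step 2 therefore give
$$\begin{aligned}\mathbb E[\langle v_1,x_{n+L}-z\rangle\mid\mathcal F_n]&\le2\delta+(K'/\lambda)\,\mathbb E[d_{n+L}\mid\mathcal F_n],\\ \mathbb E[\langle v_2,w_{n+L-1}-z\rangle\mid\mathcal F_n]&\le2\delta+(K'/\lambda)\,\mathbb E[d_{n+L-1}\mid\mathcal F_n].\end{aligned}$$
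The distance from $w_{n+L-1}$ to $x_{n+L}$ is bounded by (22). Adding (23) and using (14), we find a constant $c_\delta$ such that, for large $n$,
$$\mathbb E[\langle v,x_{n+L}-z\rangle\mid\mathcal F_n]\le(7+\rho)\delta+c_\delta\sum_{j=n}^{n+L}\mathbb E\big[\sqrt{d_j}+\varepsilon_j\mid\mathcal F_n\big].$$
Choose $K$ with $c_\delta\sqrt d\le\delta/(L+1)+Kd$ for all $d\ge0$. Since $\varepsilon_j\to0$, for large $n$ we obtain
$$\mathbb E\Big[\langle v,x_{n+L}-z\rangle-K\sum_{j=n}^{n+L}d_j\ \Big|\ \mathcal F_n\Big]\le(9+\rho)\delta.$$
As $\delta$ is arbitrary and $\rho$ does not depend on it, this is (16) after a shift of the index.

*Step 5. Conclusion.*

Lemma 10 gives (17). Since $N_k(\delta')\to\infty$, we have $\varphi_n\to0$ in probability, and (a) follows from $\varphi_n\le\rho^2$. Under (8), the right side of (17) is summable in $k$, so (b) follows from the Borel–Cantelli lemma. □

To see that the step conditions are exact, let $H=C=\mathbb C$, regarded as a real plane, and let $T(s)x=e^{i\chi s}x$ with $\chi\ne0$. Take $R_n=Q_n=A=I$, $rf\equiv1$, $t_n=0$, and $\lambda_n=1$. Then $\Theta=\{0\}$, and (20) reads
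$$x_{n+1}=\varepsilon_n+(1-\varepsilon_n)e^{i\chi\sigma_n}x_n.\tag{25}$$

**Theorem 13.** *In (25), let $\varepsilon_n\in[0,1)$ and let the $\sigma_n$ be independent with a common law $\mu$.*

(a) *If, for some $\chi\neq0$, $x_n\to0$ in probability for every $x_1$, then (3) holds.*

(b) *If $\mu$ is lattice, there are $\chi\ne0$ and steps satisfying (3) such that $\liminf|x_n|\ge1/2$ almost surely.*

(c) *If $\mu$ is nonlattice, there is $\chi\ne0$ such that $\mathbb P(x_n\to0)=0$ whenever (3) holds and (8) fails.*

*Proof.* (a) We have $\varepsilon_n\le|x_{n+1}|+|x_n|$, so $\varepsilon_n\to0$. Two solutions of (25) satisfy $|x_n-x_n'|=|x_1-x_1'|\prod_{j<n}(1-\varepsilon_j)$. The product must tend to $0$, so $\sum\varepsilon_n=\infty$.

(b) If $\mu(b+h\mathbb Z)=1$, take $\chi=2\pi/h$. Then $e^{i\chi\sigma_n}$ almost surely equals the constant $\zeta=e^{i\chi b}$. The set $\{n:\operatorname{Re}\zeta^{-n}\ge1/2\}$ is infinite. Put $\varepsilon_n=1/(l+1)$ at its $l$th element and $\varepsilon_n=0$ elsewhere. The numbers $y_n=\zeta^{1-n}x_n$ satisfy $y_{n+1}=(1-\varepsilon_n)y_n+\varepsilon_n\zeta^{-n}$, so $\liminf\operatorname{Re}y_n\ge1/2$.

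(c) The support of $\mu$ contains at least three points. Choose $\chi>0$ so that their images under $s\mapsto e^{i\chi s}$ are distinct, and hence not collinear. Put $X_n=e^{i\chi\sigma_n}$ and $\zeta=\mathbb EX_1$. Then $|\zeta|<1$ and
$$s_0:=\min_{|e|=1}\mathbb E\big[(\operatorname{Re}(e(X_1-\zeta)))^2\big]>0.$$
Fix $\delta$ with $\sum_ke^{-N_k(\delta)}=\infty$. For a block $I_k=\{p,\dots,q\}$ define
$$a_n=\varepsilon_n\prod_{j=n+1}^q(1-\varepsilon_j),\qquad\Pi_n=\prod_{j=n+1}^qX_j,\qquad Y_k=\sum_{n=p}^qa_n\Pi_n.$$
The $Y_k$ are independent and $|Y_k|\le1$. Iterating (25) shows that $|Y_k|\le|x_{q+1}|+|x_p|$. By the second Borel–Cantelli lemma, it suffices to prove that, with $c=s_0\delta/100$,
$$\mathbb P(|Y_k|>c)\ge c\,e^{-N_k(\delta)}\qquad\text{for large }k.\tag{26}$$

We may suppose that $N=N_k(\delta)$ is finite. Put $h_{p-1}=0$ and $h_j=a_j+\zeta h_{j-1}$ for $j\in I_k$. Then $|h_q|\le\max_{I_k}\varepsilon_n/(1-|\zeta|)\to0$, and summation by parts gives
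$$Y_k=h_q+\sum_{j=p}^{q-1}h_j\Pi_{j+1}(X_{j+1}-\zeta).$$
Write $h_j=|h_j|e_j$ with $|e_j|=1$, and put $\Delta_j=\operatorname{Re}(e_j\Pi_{j+1}(X_{j+1}-\zeta))$. Then $|\Delta_j|\le2$. Conditionally on $X_{j+2},\dots,X_q$, the variable $\Delta_j$ has mean $0$ and second moment at least $s_0$.

Take $J\subset I_k$ with $|J|=N$ and $\sum_J\varepsilon_n\ge\delta$, and let $J'=(J\cup(J-1))\cap[p,q-1]$. Since $\prod_{I_k}(1-\varepsilon_j)\to e^{-1}$, we have $a_n\ge\varepsilon_n/4$ for large $k$. Also $a_n\le|h_n|+|h_{n-1}|$. Hence
$$\delta/4\le2\sum_{j\in J'}|h_j|+|h_q|.$$

Consider $\Lambda=\prod_{j\in J'}(1+\Delta_j/4)$. It satisfies $0<\Lambda\le(3/2)^{2N}\le e^N$. Integrating over $X_{p+1},X_{p+2},\dots,X_q$ in this order gives
$$\mathbb E\Lambda=1,\qquad\mathbb E[\Lambda\Delta_j]=0\quad(j\notin J'),\qquad\mathbb E[\Lambda\Delta_j]\ge s_0/4\quad(j\in J').$$
So $\mathbb E[\Lambda\operatorname{Re}Y_k]\ge s_0\delta/32-o(1)\ge2c$ for large $k$. On the other hand,
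$$\mathbb E[\Lambda\operatorname{Re}Y_k]\le c+e^N\,\mathbb P(|Y_k|>c).$$
This proves (26). □

We now apply Theorem 12 to the two schemes of the Introduction.

**Theorem 14.** *Let $\Gamma$ be a nonexpansive semigroup on $C$, and let $F_1,\dots,F_M$ satisfy (A1)–(A4). Let $T_j$ be $k_j$-strict pseudocontractions, and define $S_n$ by (12) with $\alpha_2^j\ge k_j$. Let $A_1,\dots,A_N:C\to H$ be inverse-strongly monotone, let $\delta_i>0$, and let $\alpha>0$ be a constant of inverse-strong monotonicity of $D=\sum\delta_iA_i$. Suppose that*
$$\Theta=F(\Gamma)\cap\bigcap_{j=1}^\infty F(T_j)\cap\bigcap_{k=1}^M\mathrm{EP}(F_k)\cap\bigcap_{i=1}^N\mathrm{VI}(C,A_i)\ne\emptyset.$$
*Let $x_1\in H$ and $t_n>0$, and generate $\{x_n\}$ by (5), where:*

(i) *$\varepsilon_n\in[0,1]$ satisfies (3);*

(ii) *$\beta_n,\gamma_n\in[0,b]$ for some $b<1$;*

(iii) *$\inf_{k,n}r_{k,n}>0$ and $\alpha_n\in[g_1,g_2]\subset(0,2\alpha)$;*

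(iv) *$\liminf_n\max(t_n,\dots,t_{n+m-1})>0$ for some $m$.*

*Then $x_n$ converges strongly to the solution $z$ of (9). Conversely, for every positive sequence $\{t_n\}$ violating (iv), there are data and parameters satisfying all the other hypotheses for which $x_n\not\to z$.*

*Proof.* Scheme (5) is (20) with $\sigma_n=0$, $\lambda_n=(1-\beta_n)(1-\gamma_n)$, steps $(1-\gamma_n)\varepsilon_n$, and
$$R_n=S_nJ^{F_M}_{r_{M,n}}\cdots J^{F_1}_{r_{1,n}},\qquad Q_n=P_C(I-\alpha_nD).$$
Conditions (i) and (ii) of Theorem 12 are clear.

For its condition (iii), fix a positive $a$ below the limit inferior in (iv), and let $\mu$ be uniform on $[0,a]$. Suppose that $t_j\ge a$ and put $l=\lfloor t_j/a\rfloor$. The uniform law on $[0,t_j]$ dominates one half of the uniform law on $[0,la]$, and the latter is the convolution of $\mu$ with the uniform law on $\{0,a,\dots,(l-1)a\}$. Every late run of $m$ indices contains such a $j$, so the condition holds with $\theta=1/2$.

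Next we show that $(R_n)$ is admissible for $C_1=\bigcap F(T_j)\cap\bigcap\mathrm{EP}(F_k)$. Let $p\in C_1$ and $y\in C$. Put $y_j=U_{n,j}y$ and $e_j=\|y-p\|^2-\|y_j-p\|^2$, so that $e_{n+1}=0$. The identity for the squared norm of a convex combination, together with $\alpha_2^j\ge k_j$, gives
$$e_j\ge(1-\alpha_3^j)e_{j+1}+\alpha_1^j\alpha_3^j\|T_jy_{j+1}-y\|^2+\alpha_2^j\alpha_3^j\|y_{j+1}-y\|^2.$$
Iterate this inequality. Since $T_j$ is Lipschitzian and $S_ny-y=\alpha_1^1(T_1y_2-y)+\alpha_2^1(y_2-y)$, there are constants $c_j$, independent of $n,y,p$, such that
$$\|S_ny-y\|^2\le c_0e_1,\qquad\|T_jy-y\|^2\le c_je_1\quad(1\le j\le n).\tag{27}$$
The loss of $R_n$ is the sum of the losses of its $M+1$ factors, and the loss of a resolvent is at least its squared displacement. This proves (R1). In the situation of (R2), the loss of each factor tends to $0$, so all the intermediate points have the same weak limit. That limit lies in every $\mathrm{EP}(F_k)$ by (10) with $s=\inf r_{k,n}$ and Lemma 3, applied on $H$. It lies in every $F(T_j)$ by (27) and Lemmas 3 and 4.

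Now let $C_2=\mathrm{VI}(C,D)$. For $p\in C_2$ and $y\in C$, firm nonexpansiveness of $P_C$ gives
$$\|y-p\|^2-\|Q_ny-p\|^2\ge\alpha_n(2\alpha-\alpha_n)\|Dy-Dp\|^2+\|y-Q_ny-\alpha_n(Dy-Dp)\|^2.$$
This implies (R1) for $(Q_n)$. For (R2), pass to a subsequence on which $\alpha_{n_l}\to\alpha_*\in[g_1,g_2]$, and apply Lemma 3 to $P_C(I-\alpha_*D)$.

Finally, $C_2=\bigcap\mathrm{VI}(C,A_i)$; this observation goes back to Kangtunyakarn [30]. One inclusion is clear. For the other, take $p\in\Theta$ and $x\in C_2$, and let $a_i$ be a constant of inverse-strong monotonicity of $A_i$. Then
$$0\ge\langle Dx,x-p\rangle\ge\sum_i\delta_i\big(a_i\|A_ix-A_ip\|^2+\langle A_ip,x-p\rangle\big).$$
All the terms are nonnegative, so they vanish. Hence $\langle A_ix,y-x\rangle=\langle A_ip,y-p\rangle\ge0$ for $y\in C$. Theorem 12(a) now gives $x_n\to z$.

For the converse, choose disjoint runs $E_2<E_3<\cdots$ of consecutive indices with $|E_l|=l$ and $t_n\le l^{-2}$ on $E_l$. Put $\varepsilon_n=1/l$ on $E_l$ and $\varepsilon_n=2^{-n}$ elsewhere. Take $H=C=\mathbb C$, $T(s)x=e^{is}x$, $F_k=0$, $A_i=0$, $T_j=A=I$, $rf\equiv1$, and $\beta_n=\gamma_n=0$. Then $z=0$ and
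$$x_{n+1}=\varepsilon_n+(1-\varepsilon_n)\zeta_nx_n,\qquad|\zeta_n|\le1,\quad|\zeta_n-1|\le t_n.$$
If $E_l$ starts at $n$, then $1-x_{n+l}=(1-1/l)^l(1-x_n)+O(1/l)$. So $x_n\to0$ would give $1=e^{-1}$. □

Theorem 14 contains [11, Theorem 16], in which $\Theta\neq\emptyset$ is implicit. There each $A_i$ is $\omega_i$-Lipschitzian, and the relaxed cocoercivity condition makes it $m_i$-strongly monotone, where $m_i$ is the number written $\nu_i-\mu_i\omega_i^2$ in [11]. Hence each $A_i$ is inverse-strongly monotone. Since $\sum\delta_i=1$, we may take $\alpha=\sum\delta_im_i/\sum\delta_i\omega_i^2$, and $(0,2\alpha)$ is then precisely the interval prescribed there for $\alpha_n$.

**Theorem 15.** *Let $\Gamma$ be a nonexpansive semigroup on $C$. Let $(\Theta_i,G_i)$ be a finite or countable family of pairs, each of one of the following types:*

* *$(\mathrm{EP}(F),J_1^F)$, where $F$ satisfies (A1)–(A4);*
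* *$\big(F(T),\frac12((1+k)I+(1-k)T)\big)$, where $T$ is a $k$-strict pseudocontraction;*
* *$(\mathrm{VI}(C,B),E_B)$, where $B$ is monotone and Lipschitzian and $E_B$ is as in Lemma 5.*

*Suppose that $\Theta=F(\Gamma)\cap\bigcap_i\Theta_i\ne\emptyset$, and let $z$ solve (9). Let the indices $i_n$ have a common law giving positive probability to every index, let the times $\sigma_n\geq0$ have a common nonlattice law, and let all these variables be independent. Generate $\{x_n\}$ by (6) with $x_1\in H$ and $\varepsilon_n\in[0,1)$.*

(a) *Under (3), $\mathbb E\|x_n-z\|^2\to0$.*

(b) *Under (3) and (8), $x_n\to z$ strongly almost surely.*

*For each fixed nonlattice law, the conditions in (a) and (b) are also necessary for the respective conclusion to hold for all data and starting points. For nonincreasing steps, (8) may be replaced by $\varepsilon_n\log n\to0$.*

*Proof.* Apply Theorem 12 with $R_n=G_{i_n}P_C$, $C_1=\bigcap\Theta_i$, $Q_n=I$, $C_2=C$, $t_n=0$, $\lambda_n=1$, and $m=1$. Only the admissibility of $(R_n)$ needs proof.

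By Lemmas 2, 4, and 5, for $p\in C_1$ the loss of $G_iP_C$ at $(y,p)$ is at least
$$\|y-P_Cy\|^2+\tfrac14\|G_iP_Cy-P_Cy\|^2\ge\tfrac18\|G_iP_Cy-y\|^2.$$
This is (R1). In the situation of (R2), the loss of $G_iP_C$ at $(y_l,p)$ tends to $0$ for each $i$, because each index has positive probability. So $\hat y_l=P_Cy_l\rightharpoonup y$ and $G_i\hat y_l-\hat y_l\to0$. For the first two types, Lemma 3 gives $y\in\Theta_i$.

For the third type, (11) gives $\hat y_l-P_C(\hat y_l-B\hat y_l/(2\omega_B))\to0$. The variational characterization of $P_C$ then yields $\liminf\langle B\hat y_l,x-\hat y_l\rangle\ge0$ for every $x\in C$. By monotonicity, $\langle Bx,x-y\rangle\ge0$, so $y\in\mathrm{VI}(C,B)$ by Lemma 5. This proves (R2), and hence (a) and (b).

Necessity follows from Theorem 13, since (25) is an instance of (6). The last assertion follows from Remark 7. □

*Remark 16.* The theorem does not extend to two unrelaxed semigroups. Let $C$ be the closed first quadrant of $\mathbb R^2$. In polar coordinates, put
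$$T^+(s)(\varrho,\psi)=(\varrho,\min\{\psi+s,\pi/2\}),\qquad T^-(s)(\varrho,\psi)=(\varrho,\max\{\psi-s,0\}).$$
These mappings preserve norms and do not increase angles, so they form two nonexpansive semigroups. Their only common fixed point is $0$. With $u=(1,1)$ and $x_1\in C$, the iteration
$$x_{n+1}=\varepsilon_nu+(1-\varepsilon_n)T^+(\sigma_n)T^-(\sigma_n')x_n$$
satisfies $\|x_{n+1}\|\ge\varepsilon_n+(1-\varepsilon_n)\|x_n\|$, because $\langle u,y\rangle\ge\|y\|$ on $C$. Under (3) we get $\liminf\|x_n\|\ge1$, whatever the times are.

Moreover, the means $t^{-1}\int_0^tT^+(s)\,ds$ send the point with Cartesian coordinates $(1,0)$ toward $(0,1)$ as $t\to\infty$. Their loss relative to $0$ tends to zero while their displacement tends to $\sqrt2$. Thus even the deterministic case $\beta_n=\gamma_n=0$ of Theorem 14 lies outside the setting of strongly quasi-nonexpansive sequences.
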